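# Gårding's Inequality and the Solvability of Simultaneously Perturbed Variational Inequalities in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a variational inequality in an infinite dimensional reflexive Banach space remains solvable if its constraint set is perturbed and its mapping receives a small Lipschitz perturbation. For a strictly differentiable mapping, a solution can persist only if the derivative at that solution satisfies Gårding's inequality, which forces the space to be isomorphic to a Hilbert space. This is proved for Hausdorff-type perturbations of any closed convex set when the mapping is pseudomonotone or quasimonotone and is nonzero at the solution, and for Mosco perturbations of a separable set without any monotonicity. For strongly regular solutions the condition is also sufficient, and in Hilbert spaces the radius of stability is computed exactly. For continuous quasimonotone mappings without zeros, a necessary and sufficient condition for stable solvability is obtained without differentiability.

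## 1. Introduction

In what follows, $X$ is an infinite dimensional real reflexive Banach space with dual $X^*$, $K\subset X$ is nonempty, closed, and convex, and $F:\Omega\to X^*$ is continuous on an open set $\Omega\subset X$. The *variational inequality problem* $\mathrm{VIP}(F,K)$ asks for $x\in K\cap\Omega$ such that

$$\langle F(x),y-x\rangle\ge 0,\quad \forall y\in K. \tag{1}$$

Its solution set is written $S(F,K)$.

A basic question is whether (1) keeps a solution when its data change slightly. In $\mathbb R^n$, topological degree shows that a nonzero index or a coercivity condition is enough [1–3]; see also Li and He [4]. In reflexive spaces, McLinden [5] treated monotone mappings. He [6] treated pseudomonotone mappings with either $F$ or $K$ perturbed, and Fan and Zhong [7] perturbed both. Luo [8], whose paper is our starting point, studied simultaneous perturbations under coercivity conditions, for weak-to-norm semicontinuous and for stably quasimonotone mappings. There the set is enlarged by a ball or along recession directions, and the mapping is perturbed by strongly continuous or constant terms.

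For general perturbations of both data, the classical sufficient condition is the strong monotonicity used by Lions and Stampacchia [9] and Mosco [10]. Degree theory allows it to be relaxed to strong monotonicity up to a compact term, that is, to *Gårding's inequality*. This hypothesis ignores $K$, and it is far from necessary when $K$ is fixed. For example, Robinson's strong regularity [11] can come entirely from the corners or the curvature of $K$.

We show that under simultaneous perturbations Gårding's inequality is necessary.

- Let $F$ be strictly differentiable at a solution $x_0$. If $x_0$ is stable, then $F'(x_0)$ satisfies Gårding's inequality and $X$ is isomorphic to a Hilbert space (Theorem 10). For Hausdorff-type perturbations of $K$, we assume either that $K$ is locally compact, or that $F(x_0)\ne0$ and $F$ lies in a class containing the Brezis pseudomonotone and the quasimonotone mappings. For Mosco perturbations, we assume only that $K$ is separable.
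- In the same settings, a strongly regular solution is stable if and only if this inequality holds. In a Hilbert space, its radius of stability is then the bottom of the essential spectrum of the symmetric part of $F'(x_0)$ (Corollary 11).
- Let $F$ be continuous, quasimonotone, and without zeros on a uniform neighborhood of $K$. Then (1) stays solvable under all small simultaneous perturbations if and only if $S(F,K)$ is nonempty and bounded and a nonlinear Gårding inequality holds near it (Theorem 13).

The closest earlier converses that we know concern linear operators and use all constraint sets at once. Ernst and Théra [12] proved that a linear problem in a Hilbert space is solvable on every bounded closed convex set exactly when the operator is Brezis pseudomonotone. Yannakakis [13] proved that unique solvability on every closed convex set, for every right-hand side, forces the space to be isomorphic to a Hilbert space. An older analogue for Galerkin methods is discussed in [14]. Our results concern nonlinear mappings, use only sets near a given $K$, and require no uniqueness for the necessity statements. Radius theorems for metric regularity are given in [15, 16], and Furi [17] showed that stable solvability of equations can be lost under small noncompact perturbations.

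Section 2 contains the definitions and auxiliary results. Section 3 treats differentiable mappings and then quasimonotone mappings. Section 4 lists what remains open.

## 2. Notations and Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. We write $\mathbb B$ for the closed unit ball, $\mathbb B(x,r):=x+r\mathbb B$, $K_m:=K\cap m\mathbb B$, and $\|q\|_\infty:=\sup_x\|q(x)\|$. A *polytope* is the convex hull of a nonempty finite set. We repeatedly use the fact that, for a convex set $C$,

$$S(G,C\cap U)\cap\operatorname{int}U\subset S(G,C). \tag{2}$$

**Definition 1.** On a convex set $U\subset\Omega$, the mapping $F$ is called

(i) *quasimonotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$;

(ii) *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$;

(iii) *Brezis pseudomonotone* if $x_n\rightharpoonup x$ in $U$ and $\limsup\langle F(x_n),x_n-x\rangle\le0$ imply $\liminf\langle F(x_n),x_n-y\rangle\ge\langle F(x),x-y\rangle$ for all $y\in U$.

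We say that $F$ satisfies *Gårding's inequality* on $U$ with constant $\kappa>0$ if

$$\liminf_{n\to\infty}\big(\langle F(x_n),x_n-x\rangle-\kappa\|x_n-x\|^2\big)\ge0\quad\text{whenever } x_n\rightharpoonup x\text{ in }U. \tag{3}$$

If (3) holds with $\kappa=0$, we call $F$ *asymptotically monotone*.

For a bounded linear operator $A:X\to X^*$, put

$$\gamma(A):=\inf\Big\{\liminf_{n\to\infty}\langle Ah_n,h_n\rangle:\ \|h_n\|=1,\ h_n\rightharpoonup0\Big\}. \tag{4}$$

Thus $A$ satisfies Gårding's inequality exactly when $\gamma(A)>0$. Recall that $F$ is *strictly differentiable* at $x_0$ with derivative $A$ if $F(x)-F(y)-A(x-y)=o(\|x-y\|)$ as $x,y\to x_0$. Every $C^1$ mapping has this property.

**Definition 2.** All perturbed sets below are nonempty, closed, and convex.

(i) A set $C$ is *$\eta$-close* to $K$ if $C\subset K+\eta\mathbb B$ and $K_{1/\eta}\subset C+\eta\mathbb B$. We say that $C_n\to K$ *uniformly* if $C_n$ is $\eta_n$-close to $K$ with $\eta_n\to0$. For bounded $K$, this is Hausdorff convergence.

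(ii) $C_n\to K$ in the sense of *Mosco* if each point of $K$ is a strong limit of points $x_n\in C_n$, and each weak limit of points $x_k\in C_{n_k}$, $n_k\to\infty$, lies in $K$. Uniform convergence implies Mosco convergence.

(iii) Mappings $q_n:X\to X^*$ form a *$\lambda$-admissible* sequence if $q_n=p_n+c_n$, where $p_n$ is $\lambda$-Lipschitz, $c_n$ is continuous with relatively compact range, and $\|p_n\|_\infty+\|c_n\|_\infty\to0$.

(iv) A solution $x_0\in S(F,K)$ is *$\lambda$-stable* under uniform (respectively, Mosco) perturbations if

$$\operatorname{dist}\big(x_0,S(F+q_n,C_n)\big)\to0$$

whenever $(q_n)$ is $\lambda$-admissible and $C_n\to K$ in the corresponding sense. It is *stable* if it is $\lambda$-stable for some $\lambda>0$.

(v) A solution $x_0$ is *regular* if some neighborhood of $x_0$ contains at most one point of $S(F-b,K)$ for every sufficiently small $b\in X^*$. Strongly regular solutions [11] are regular.

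We need three known results.

**Lemma 3.**

(i) (See [10, 18].) *Let $U$ be bounded, closed, and convex with $K\cap\operatorname{int}U\neq\emptyset$, and let $C_n\to K$ in the sense of Mosco. Then $C_n\cap U\to K\cap U$ in the same sense. If $G$ is Lipschitz and strongly monotone on $U$ and $y_n\to y$ in $X^*$, then the unique solution of $\mathrm{VIP}(G-y_n,C_n\cap U)$ converges strongly to that of $\mathrm{VIP}(G-y,K\cap U)$.*

(ii) (See [18].) *If $G$ is bounded, continuous, and Brezis pseudomonotone on a nonempty bounded closed convex set $C$, then $S(G,C)\neq\emptyset$.*

(iii) (See [19].) *$X$ has an equivalent norm $\|\cdot\|_0$ such that $x_n\rightharpoonup x$ and $\|x_n\|_0\to\|x\|_0$ imply $x_n\to x$.*

**Proposition 4.**

(i) *Brezis pseudomonotone mappings, bounded quasimonotone mappings, and finite sums of such mappings are asymptotically monotone.*

(ii) *If $\Omega$ is convex and $F$ is quasimonotone without zeros on $\Omega$, then $F$ is pseudomonotone on $\Omega$, and $S(F,C)$ is closed and convex for each closed convex $C\subset\Omega$.*

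*Proof.* (i) Suppose that $x_n\rightharpoonup x$ and $\langle F(x_n),x-x_n\rangle\ge a>0$ for all $n$. This contradicts Brezis pseudomonotonicity with $y=x$.

If $F$ is bounded, we may assume $F(x_n)\rightharpoonup\xi$. Fix $n$ with $|\langle\xi,x_n-x\rangle|<a$. For large $k$, both $\langle F(x_n),x_k-x_n\rangle$ and $\langle F(x_k),x_n-x_k\rangle$ are positive, which contradicts quasimonotonicity. Asymptotic monotonicity is clearly preserved by sums.

(ii) Let $\langle F(x),y-x\rangle\ge0$ and choose $v$ with $\langle F(x),v\rangle>0$. Apply quasimonotonicity to $x$ and $y+tv$, and let $t\downarrow0$. This gives pseudomonotonicity. By Minty's argument, $S(F,C)=\{x\in C:\langle F(y),y-x\rangle\ge0\ \forall y\in C\}$, which is closed and convex. $\square$

**Lemma 5.** *If $0<\kappa<\gamma(A)$, there is a symmetric, positive semidefinite, finite rank operator $T:X\to X^*$ such that $\langle(A+T)h,h\rangle\ge\kappa\|h\|^2$ for all $h$. In particular, $X$ is isomorphic to a Hilbert space.*

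*Proof.* Let $E:=\{h:\|h\|=1,\ \langle Ah,h\rangle\le\kappa\}$. In a reflexive space, each point in the weak closure of a bounded set is the weak limit of a sequence from that set. By (4), $0$ is therefore not in the weak closure of $E$.

Hence there are $f_1,\dots,f_k\in X^*$ with $\sum_i\langle f_i,h\rangle^2\ge\kappa+\|A\|$ on $E$. Take $Th:=\sum_i\langle f_i,h\rangle f_i$. The symmetric part of $A+T$ defines an inner product whose norm is equivalent to $\|\cdot\|$. $\square$

Next we construct a vector field with no approximate equilibrium on the simplex

$$\Delta:=\Big\{d=(d_j)_{j\ge1}:\ d_j\ge0,\ \sum_j d_j\le1\Big\}.$$

The underlying phenomenon, Lipschitz mappings without approximate fixed points, is due to Benyamini and Sternfeld [20] and Lin and Sternfeld [21]. We give a direct construction of the version we need.

**Lemma 6.** *There are $g>0$ and a $1$-Lipschitz $C^\infty$ mapping $V:c_0\to\ell_1$, with $\|V(d)\|_1\le1$ for all $d$, such that for every $d\in\Delta$ some $d^*\in\Delta$ satisfies*

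$$\sum_jV_j(d)(d_j^*-d_j)\ge g. \tag{5}$$

*Proof.* Let $\sigma(t):=\min\{1,\max\{0,t\}\}$. For $d\in c_0$, put $z_0:=5$ and, for $j\ge1$, put $z_j:=72d_j$ and

$$w_j:=\min\Big\{\sigma\big(\max\{z_{j-1}-4,\ z_j-3,\ z_{j+1}-2\}\big),\ \ \sigma(6-z_j),\ \ \sigma\big(2-\sup_{i\ge j+2}z_i\big)\Big\}.$$

If $l\ge0$ is the last index with $z_l\ge2$, then $w_j=0$ unless $|j-l|\le1$. Also, $w_j>0$ implies $z_j<6$.

Let $m\ge0$ be the last index with $z_m>1$. The third entry of the minimum equals $1$ for $j\ge m-1$. One of the following cases occurs.

(a) $z_m\ge5$. Then $w_{m+1}=1$.

(b) $z_m<5$, and either $z_m\ge4$ or $z_{m-1}\ge5$. Then $m\ge1$ and $w_m=1$.

(c) $z_m<4$, $z_{m-1}<5$, and either $z_m\ge3$ or $z_{m-1}\ge4$. Then $m\ge2$ and $w_{m-1}=1$.

(d) $z_m<3$ and $z_{m-1}<4$. Then $m\ge2$ and $w_m=0$.

Let $\tau$ be the $144$th largest of the numbers $\max\{z_j,1/2\}$, $j\ge1$, counted with multiplicity. Define

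$$V_j(d):=w_j-\tfrac12\sigma(z_j-\tau).$$

These functions are uniformly bounded and uniformly Lipschitz on $c_0$, and at most $146$ of them are nonzero at any point. Hence $V:c_0\to\ell_1$ is bounded and Lipschitz.

Let $d\in\Delta$. Then $\tau=1/2$ and $\sum_iV_i(d)d_i\le3\cdot6/72=1/4$. In cases (a)–(c), some $V_j(d)\ge1/2$, and we take the $j$th unit vector for $d^*$. In case (d), $V_m(d)\le-1/4$ and $d_m>1/72$, and we obtain $d^*$ from $d$ by replacing $d_m$ with $0$. Thus (5) holds with $g=1/288$.

Finally, $V$ depends only on the numbers $\max\{z_j,1/2\}$. Replace $V(d)$ by the mean of $V(d+\xi)$, computed by the same formulas, where the $\xi_j$ are independent and have a common smooth density supported in a short interval about $0$. Near each point of $c_0$, this is a convolution in finitely many variables, so it is $C^\infty$. It has the same bounds and is uniformly as close to $V$ as we wish. Multiplying it by a small constant and decreasing $g$ completes the proof. $\square$

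We shall use the following elementary selection. If $e_n\rightharpoonup0$ in $X$, $u_n\rightharpoonup0$ in $X^*$, and $\varepsilon>0$, then along a suitable common subsequence

$$|\langle u_i,e_j\rangle|\le\varepsilon\quad(i\ne j). \tag{6}$$

**Lemma 7.** *Let $e_n\rightharpoonup0$ with $\|e_n\|\to1$, let $E\subset X$ be compact, and let $\varepsilon>0$. After passing to a subsequence of $(e_n)_{n\ge1}$, there is a $9$-Lipschitz $C^\infty$ mapping $W:X\to X^*$ with $\|W\|_\infty\le3$ such that, for all $b\in E$, $d\in\Delta$, $i\ge1$, and $x\in X$,*

$$\Big|\Big\langle W\Big(b+\sum_jd_je_j\Big),e_i\Big\rangle-V_i(d)\Big|\le\varepsilon,\qquad|\langle W(x),b\rangle|\le\varepsilon. \tag{7}$$

*Proof.* Take unit functionals $f_n$ with $\langle f_n,e_n\rangle=\|e_n\|$. We may assume $f_n\rightharpoonup f$. For large $n$, put $u_n:=(f_n-f)/\langle f_n-f,e_n\rangle$. Then $u_n\rightharpoonup0$, $\|u_n\|\le3$, and $\langle u_n,e_n\rangle=1$.

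Pass to a subsequence for which (6) holds with $\varepsilon/3$, and $|\langle u_j,b\rangle|\le\varepsilon/3$ for all $j$ and all $b\in E$. Define

$$Zx:=(\langle u_j,x\rangle)_j\in c_0,\qquad W(x):=\sum_jV_j(Zx)u_j.$$

For $x=b+\sum_jd_je_j$, we have $\|Zx-d\|_{c_0}\le2\varepsilon/3$ and $|\langle W(x),e_i\rangle-V_i(Zx)|\le\varepsilon/3$. This gives the first estimate in (7). The other assertions are immediate. $\square$

## 3. Solvability of Simultaneously Perturbed Variational Inequalities

We consider two questions:

(i) the persistence of a given solution when $F$ is differentiable;

(ii) the solvability of all nearby problems when $F$ is continuous and quasimonotone.

They are the subjects of Sections 3.1 and 3.2.

### 3.1. Differentiable Mapping and Persistence of a Solution

In this subsection, $F$ is strictly differentiable at $x_0\in S(F,K)$. We put $A:=F'(x_0)$ and $\gamma:=\gamma(A)$.

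When $\gamma>0$, the index of an isolated solution is defined by the usual reduction to a compact field. Let $0<\kappa<\gamma$. By Lemma 5, applied with a constant in $(\kappa,\gamma)$, there are $T$ and a closed ball $U$ about $x_0$ such that $G:=F+T(\cdot-x_0)$ is Lipschitz and $\kappa$-strongly monotone on $U$. Let $R(y)$ be the solution of $\mathrm{VIP}(G-y,K\cap U)$, and put

$$N(y):=y-T(R(y)-x_0),\quad y\in X^*. \tag{8}$$

The mapping $R$ is Lipschitz and $R(0)=x_0$. For each $b\in X^*$, it maps $N^{-1}(b)$ bijectively onto $S(F-b,K\cap U)$.

If $x_0$ is isolated in $S(F,K)$, its *index* is the Leray–Schauder index of the isolated zero $0$ of $N$. Shrinking $U$ does not change $N$ near $0$, and the linear homotopy between two choices of $T$ shows that the index does not depend on $T$.

The first lemma removes all solutions near $x_0$ when the constraint set is a slightly thickened polytope. It is essential that $r$ does not depend on the polytope.

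**Lemma 8.** *Let $\lambda>0$. Suppose that $\gamma\le0$, or that $X$ is a Hilbert space and $\gamma<\lambda$. Then there is $r>0$ with the following property. For every polytope $Q$ and every $\delta\in(0,r/4)$, there are a nonempty closed convex set $D\subset4\delta\mathbb B$ and a $\lambda$-Lipschitz mapping $q:X\to X^*$ with $\|q\|_\infty\le4\lambda\delta$ such that*

$$S(F+q,Q+D)\cap\mathbb B(x_0,r)=\emptyset. \tag{9}$$

*If $\gamma\le0$, then $q$ can be taken of class $C^\infty$.*

*Proof.* Put $\beta:=\max\{\gamma,0\}$, $\nu:=\beta-\gamma\ge0$, and $\mu:=(\lambda-\beta)/9>0$. Choose $t\in(0,1]$ and then $\varepsilon>0$ so that

$$4\nu t\le\mu g,\qquad 8(9+\mu)\varepsilon<\mu tg. \tag{10}$$

Choose $r$ so that $\mathbb B(x_0,2r)\subset\Omega$ and $\|F(x)-F(y)-A(x-y)\|\le\varepsilon\|x-y\|$ on this ball. Now fix $Q$ and $\delta$.

(1) *Construction of $D$ and $q$.* If $\beta>0$, identify $X^*$ with the Hilbert space $X$. Let $\Pi$ be the orthogonal projection onto $(\operatorname{span}Q)^\perp$, and let $\pi$ be the metric projection onto $4\delta\mathbb B$. If $\beta=0$, all terms containing $\Pi$ are omitted.

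Put $\tilde A:=A-\beta\Pi$. Since $I-\Pi$ has finite rank, (4) and (6) give a weakly null sequence of unit vectors $(e_j)_{j\ge0}$ with

$$|\langle\tilde Ae_j,e_j\rangle+\nu|\le\varepsilon,\qquad|\langle\tilde Ae_i,e_j\rangle|\le\varepsilon\quad(i\neq j). \tag{11}$$

The set $F(Q\cap\mathbb B(x_0,2r))$ is compact. After discarding finitely many terms, we therefore also have

$$|\langle F(k),e_j\rangle|\le\varepsilon\delta,\quad\forall k\in Q\cap\mathbb B(x_0,2r),\ \forall j\ge0. \tag{12}$$

Apply Lemma 7 to $(e_j)_{j\ge1}$ with $E:=(\delta^{-1}Q+[0,3]e_0)\cup\{e_0\}$.

Write $|\cdot|$ and a dot for the norm and inner product of $\ell_2$. Define

$$\Gamma:=\{p=(s,d):\ d\in\Delta,\ s\ge1,\ s^2+|d|^2\le9\},\qquad e(p):=se_0+\sum_{j\ge1}d_je_j.$$

The set $\Gamma$ is convex and weak\* compact in $\ell_1$, and $\|p\|_1\le4$ on $\Gamma$. Since $e_j\rightharpoonup0$, the linear mapping $e$ is weak\*-to-weak continuous. Thus $D:=\delta e(\Gamma)$ is a weakly compact convex subset of $4\delta\mathbb B$. Put

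$$q(x):=-\mu\delta\,W(x/\delta)-\beta\,\pi(\Pi x).$$

Its Lipschitz constant is at most $9\mu+\beta=\lambda$, and $\|q\|_\infty\le4\lambda\delta$.

(2) *Absence of solutions.* Let $x=k+\delta e(p)\in\mathbb B(x_0,r)$, where $k\in Q$ and $p=(s,d)\in\Gamma$. Then $k\in\mathbb B(x_0,2r)$ and $\pi(\Pi x)=\delta\Pi e(p)$. Hence

$$\big\|F(x)+q(x)-F(k)-\delta\tilde Ae(p)+\mu\delta W(x/\delta)\big\|\le4\varepsilon\delta.$$

Put $\varphi_j:=\delta^{-1}\langle F(x)+q(x),e_j\rangle$ and $V_0:=0$. From (7), (11), and (12),

$$|\varphi_j+\nu p_j+\mu V_j(d)|\le(9+\mu)\varepsilon,\quad\forall j\ge0. \tag{13}$$

Take $d^*$ as in (5), and set

$$d':=d+t(d^*-d),\qquad s':=\sqrt{9-|d'|^2},\qquad p':=(s',d')\in\Gamma.$$

We claim that

$$p\cdot(p'-p)\ge-2t^2. \tag{14}$$

For fixed $d$, the left side is a concave function of $s\in[1,\sqrt{9-|d|^2}]$, so it suffices to check the endpoints. At $s=1$ it is at least $\sqrt8-2>0$. At the other endpoint, $|p|=|p'|$ and $|s'-s|\le|d'-d|\le\sqrt2\,t$, so it equals $-|p'-p|^2/2\ge-2t^2$. This proves (14).

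Let $x':=k+\delta e(p')\in Q+D$. Since $\|p'-p\|_1\le4$, formulas (5), (10), (13), and (14) yield

$$\delta^{-2}\langle F(x)+q(x),x'-x\rangle=\sum_{j\ge0}\varphi_j(p'_j-p_j)\le2\nu t^2-\mu tg+4(9+\mu)\varepsilon<0.$$

Thus $x$ is not a solution. $\square$

A set that is not locally compact cannot be approximated uniformly by polytopes. The next lemma overcomes this by raising a polytope slightly above an approximation of $K$, so that it captures every nearby solution.

**Lemma 9.** *Suppose that $F(x_0)\ne0$ and that $F$ is asymptotically monotone on a ball about $x_0$. Then there is a closed ball $U$ about $x_0$ with the following property. For every $\eta>0$, there are a bounded closed convex set $H$, a polytope $Q$, and $\delta_0>0$ such that*

$$C:=\operatorname{co}\big(H\cup(Q+D)\big)\ \text{ is $\eta$-close to $K$},\qquad S(F+q,C)\cap U\subset Q+D, \tag{15}$$

*whenever $D\subset\delta_0\mathbb B$ is nonempty, closed, and convex and $\|q\|_\infty\le\delta_0$.*

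*Proof.* Choose $U$, a unit vector $v$, and $a>0$ so that $F$ is bounded and asymptotically monotone on $U$, and $\langle F(x),v\rangle\le-a$ for $x\in U$.

(1) *Construction of $H$.* Put $h:=\eta/4$ and $m:=\max\{1/\eta,\|x_0\|\}$. Scale the norm of Lemma 3(iii) so that $\|x\|_0\le h$ on $K_m$. Define

$$H:=\{x:\operatorname{dist}(x,K_m)+\|x\|_0\le h\},\qquad H^+:=H+hv.$$

Then $K_m\subset H\subset K_m+h\mathbb B$. Both summands defining $H$ are weakly lower semicontinuous, and their sum equals $h$ on $\partial H$. Consequently,

$$z_n\in H,\quad z_n\rightharpoonup z\in\partial H\quad\Longrightarrow\quad\|z_n\|_0\to\|z\|_0\quad\Longrightarrow\quad z_n\to z. \tag{16}$$

If $Q\subset H^+$ and $\delta_0\le h$, then the set $C$ in (15) is weakly compact and $\eta$-close to $K$. Suppose that no such pair $(Q,\delta_0)$ has the second property in (15).

(2) *A sequence of solutions.* Put $Y_1:=\operatorname{span}\{x_0,v\}$ and $\delta_n:=h/n$. Given the finite dimensional space $Y_n$, choose a polytope $Q_n\subset H^+\cap Y_n$ that is $\delta_n$-dense in $H^+\cap Y_n$. By our supposition, there are $D_n\subset\delta_n\mathbb B$, a mapping $q_n$ with $\|q_n\|_\infty\le\delta_n$, and a point

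$$x_n\in\big(S(F+q_n,C_n)\cap U\big)\setminus(Q_n+D_n),\qquad C_n:=\operatorname{co}\big(H\cup(Q_n+D_n)\big).$$

The point $x_n$ is a convex combination of a point of $Q_n+D_n$ and a point $b_n\in H$, with positive weight on $b_n$. It minimizes $\xi_n:=F(x_n)+q_n(x_n)$ over $C_n$, so

$$\langle\xi_n,b_n\rangle=\langle\xi_n,x_n\rangle. \tag{17}$$

Set $Y_{n+1}:=Y_n+\mathbb Rb_n$, continue inductively, and put $Y:=\bigcup_nY_n$. The same convex combination shows that

$$\|x_n-z_n-t_nv\|\le\delta_n\quad\text{for some } z_n\in H\cap Y,\ t_n\in[0,h].$$

Along a subsequence, $z_n\rightharpoonup z\in H\cap\overline Y$, $t_n\to t$, and $\xi_n\rightharpoonup\xi$. Then $x_n\rightharpoonup\bar x:=z+tv\in U$ and $\langle\xi,v\rangle\le-a$.

Asymptotic monotonicity gives $\liminf\langle\xi_n,x_n\rangle\ge\langle\xi,\bar x\rangle$. Each $y\in H^+\cap Y$ is within $2\delta_n$ of $C_n$ for large $n$. Therefore

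$$\langle\xi,y-\bar x\rangle\ge0,\quad\forall y\in H^+\cap Y. \tag{18}$$

(3) *The contradiction.* Suppose that $z\in\operatorname{int}H$. For small $s>0$, the point $z+(h+s)v$ lies in $\operatorname{int}H^+\cap\overline Y$, so it is a limit of points of $H^+\cap Y$. Then (18) gives $(h+s-t)\langle\xi,v\rangle\ge0$, which is false.

Thus $z\in\partial H$. By (16), $x_n\to\bar x$, and hence $\xi_n\to\xi$ strongly. Since $(b_n)$ is bounded, (17) implies $\langle\xi,b_n-\bar x\rangle\to0$. Taking $y=b_n+hv$ in (18) and passing to the limit gives $h\langle\xi,v\rangle\ge0$, which is again false. $\square$

**Theorem 10.** *Let $F$ be strictly differentiable at $x_0\in S(F,K)$, and let $\gamma=\gamma(F'(x_0))$. Consider stability in any one of the following settings:*

(A) *uniform perturbations, where $F(x_0)\ne0$ and $F$ is asymptotically monotone on a ball about $x_0$ (for example, Brezis pseudomonotone or quasimonotone);*

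(B) *uniform perturbations, where $K$ is locally compact;*

(C) *Mosco perturbations, where $K$ is separable.*

*Then the following assertions hold.*

(i) *If $x_0$ is stable, then $\gamma>0$ and $X$ is isomorphic to a Hilbert space.*

(ii) *If $X$ is a Hilbert space and $x_0$ is $\lambda$-stable with $\lambda>0$, then $\lambda\le\gamma$.*

(iii) *Conversely, let $\gamma>0$, and let $x_0$ be either regular or isolated with nonzero index. Then $x_0$ is $\lambda$-stable under Mosco perturbations for every $\lambda\in(0,\gamma)$. This assertion needs none of* (A)–(C).

*Proof.* (1) We prove (i) and (ii) together. Let $\lambda>0$, and suppose that $\gamma\le0$, or that $X$ is a Hilbert space and $\gamma<\lambda$. Take $r$ from Lemma 8. We show that $x_0$ is not $\lambda$-stable.

In setting (A), apply Lemma 9 with $\eta=1/n$ to obtain $H_n$, $Q_n$, and $\delta_{0,n}$. Apply Lemma 8 to $Q_n$ with $\delta$ so small that $4\delta$ and $4\lambda\delta$ are at most $\min\{\delta_{0,n},1/n\}$. This gives $D_n$ and $q_n$. The sets $C_n:=\operatorname{co}(H_n\cup(Q_n+D_n))$ converge uniformly to $K$, and $(q_n)$ is $\lambda$-admissible. A point of $S(F+q_n,C_n)\cap U$ lies in $Q_n+D_n$, so it belongs to $S(F+q_n,Q_n+D_n)$. By (9),

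$$S(F+q_n,C_n)\cap U\cap\mathbb B(x_0,r)=\emptyset,\quad\forall n.$$

In setting (B), bounded closed subsets of $K$ are compact. For large $n$, let $Q_n$ be a polytope in $K\cap n\mathbb B$ that is $1/n$-dense in it. In setting (C), let $Q_n$ be the convex hull of the first $n$ terms of a dense sequence in $K$. In both settings, apply Lemma 8 with $\delta=1/n$ for large $n$, and put $C_n:=Q_n+D_n$. Then $C_n\to K$ in the required sense, and (9) excludes solutions in $\mathbb B(x_0,r)$.

This proves (ii) and the inequality in (i). The assertion about $X$ follows from Lemma 5.

(2) We prove (iii). Choose $\kappa\in(\lambda,\gamma)$ and use the notation of (8). If $x_0$ is regular, then it is isolated and $N$ is injective near $0$. An injective compact field has odd index [22]. So in either case the index is nonzero.

Let $C_n\to K$ in the sense of Mosco, and let $q_n=p_n+c_n$ be $\lambda$-admissible. The mapping $G+p_n$ is $(\kappa-\lambda)$-strongly monotone on $U$. For large $n$, $\mathrm{VIP}(G+p_n-y,C_n\cap U)$ therefore has a unique solution $R_n(y)$, which is Lipschitz in $y$. Since $\|p_n\|_\infty\to0$, Lemma 3(i) shows that $y_n\to y$ implies $R_n(y_n)\to R(y)$. Consider the compact fields

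$$N_n(y):=y-T(R_n(y)-x_0)+c_n(R_n(y)).$$

Fix $\rho>0$ so small that $0$ is the only zero of $N$ with $\|y\|\le\rho$. Suppose that, for infinitely many $n$, a convex combination of $N$ and $N_n$ vanishes at a point $y_n$ with $\|y_n\|=\rho$. These points approach the finite dimensional range of $T$, so a subsequence converges. Its limit is a zero of $N$ of norm $\rho$, which is impossible.

By homotopy invariance, $N_n$ has a zero of norm less than $\rho$ for all large $n$. As $\rho$ is arbitrarily small, we may choose zeros $y_n\to0$. Then $x_n:=R_n(y_n)\to x_0$ and $x_n\in S(F+q_n,C_n\cap U)$. By (2), $x_n\in S(F+q_n,C_n)$ for large $n$. $\square$

**Corollary 11.** *Under the hypotheses of Theorem 10, in each of the settings* (A)–(C), *a regular solution $x_0$ is stable if and only if $F'(x_0)$ satisfies Gårding's inequality. If it is stable and $X$ is a Hilbert space, then*

$$\sup\{\lambda:\ x_0\text{ is $\lambda$-stable}\}=\min\sigma_{\mathrm{ess}}\Big(\frac{F'(x_0)+F'(x_0)^*}{2}\Big). \tag{19}$$

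*Proof.* By Weyl's criterion, the right side of (19) equals $\gamma$. Now apply Theorem 10. $\square$

**Remark 12.** The proof of Theorem 10(i) uses only $C^\infty$ perturbations that are small in the $C^1$ norm. In contrast with the radii in [15, 16], which are computed from the whole generalized equation, the radius (19) is determined by $F'(x_0)$ alone.

The condition $F(x_0)\ne0$ in (A) cannot be omitted. Let $F$ be a skew-adjoint isomorphism of a Hilbert space, and let $K=\mathbb B$. Then $\gamma=0$. Nevertheless the solution $0$ is stable under uniform perturbations, because it stays interior to the perturbed sets and $x=-F^{-1}q_n(x)$ is solvable near $0$ by Darbo's theorem [22].

### 3.2. Quasimonotone Mapping and Solvability of Nearby Problems

We now drop differentiability. Condition (a) below asks only that the perturbed problems have some solution, wherever it may lie.

**Theorem 13.** *Let $\Omega$ be open and convex with $K+\theta\mathbb B\subset\Omega$ for some $\theta>0$. Let $F:\Omega\to X^*\setminus\{0\}$ be continuous and quasimonotone, and put $S:=S(F,K)$. The following are equivalent.*

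(a) *There is $\eta>0$ such that $S(F+q,C)\neq\emptyset$ whenever $C$ is $\eta$-close to $K$ and $q:X\to X^*$ is $\eta$-Lipschitz with $\|q\|_\infty\le\eta$.*

(b) *$S$ is nonempty and bounded, and $F$ satisfies Gårding's inequality (3) on $S+r\mathbb B$ for some $r>0$ and $\kappa>0$.*

(c) *$S$ is nonempty and compact, and there is $\lambda>0$ with the following property. If $C_n\to K$ in the sense of Mosco and $(q_n)$ is $\lambda$-admissible, then for large $n$ there are $x_n\in S(F+q_n,C_n)$ with $\operatorname{dist}(x_n,S)\to0$.*

*Proof.* By Proposition 4, $F$ is pseudomonotone and $S$ is closed and convex. The implication (c)⇒(a) follows by considering a sequence of counterexamples with $\eta\to0$.

(1) We prove (a)⇒(b). We may assume $\eta\le\theta$. Taking $q=0$ and $C=K$ shows that $S\neq\emptyset$.

Fix $x_0\in S$, put $f:=F(x_0)$, and choose a unit vector $v$ with $\langle f,v\rangle=\|f\|$. Let $m:=\max\{1/\eta,\|x_0\|\}$ and $H:=K_m+(\eta/2)v$. The set $H$ is bounded, and $\langle f,y-x_0\rangle\ge\eta\|f\|/2$ for $y\in H$. Hence there are $\omega\in(0,\|f\|/2]$ and $R\in(0,\eta/2]$ such that $\|F-f\|\le\omega$ on $\mathbb B(x_0,R)$ and

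$$\langle\xi,y-z\rangle>0\quad\text{if }\ \|\xi-f\|\le2\omega,\ \ y\in H,\ \ z\in\mathbb B(x_0,R). \tag{20}$$

(i) *Reduction to small sets.* Let $D\subset\mathbb B(x_0,R)$ be nonempty, closed, and convex. Let $q$ be $\eta$-Lipschitz, vanish outside $\mathbb B(x_0,R)$, and satisfy $\|q\|_\infty\le\min\{\omega,\eta\}$. We claim that

$$S(F+q,D)\neq\emptyset. \tag{21}$$

The set $C:=\operatorname{co}(H\cup D)$ is $\eta$-close to $K$, so there is $x\in S(F+q,C)$. Write $x=(1-t)z+ty$ with $z\in D$ and $y\in H$, and suppose that $t>0$.

If $x\in\mathbb B(x_0,R)$, then (20) gives $\langle F(x)+q(x),x-z\rangle>0$. Otherwise $q(x)=0$ and, by (20), $\langle F(z),x-z\rangle>0$. Pseudomonotonicity then gives $\langle F(x),x-z\rangle>0$. Both cases contradict the choice of $x$. Thus $x\in D$, and (21) follows.

(ii) *Gårding's inequality near $x_0$.* Put $\kappa:=\eta g/200$. Choose $\rho>0$ so small that

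$$12\rho\le R,\qquad\rho+16\kappa\rho^2/\|f\|\le R/2,\qquad\eta\rho\le\min\{\omega,\eta\}.$$

Suppose that (3) fails on $\mathbb B(x_0,\rho)$. Since $F$ is bounded there, this ball contains a sequence $x_n\rightharpoonup x$ with

$$\|x_n-x\|\to\delta\in(0,2\rho],\qquad\langle F(x_n),x_n-x\rangle\le\kappa\delta^2,\qquad F(x_n)\rightharpoonup\xi.$$

Put $e_n:=(x_n-x)/\delta$. Apply (6) to $e_n$ and $F(x_n)-\xi$, and use $\langle\xi,e_n\rangle\to0$. Along a subsequence, we obtain

$$\langle F(x_i),x_j-x_i\rangle\ge-2\kappa\delta^2,\quad\forall i,j. \tag{22}$$

Pass to a further subsequence given by Lemma 7 with $E=\{0\}$ and $\varepsilon=g/4$. Let $\tau:=4\kappa\delta^2/\|f\|$ and

$$D:=\overline{\operatorname{co}}\{x_j+\tau v:j\ge1\}=\Big\{x+\tau v+\delta\sum_jd_je_j:\ d\in\Delta\Big\}\subset\mathbb B(x_0,R/2).$$

Since $\langle F(x_i),v\rangle\ge\|f\|/2$, inequality (22) gives $\langle F(x_i),y-x_i\rangle\ge0$ for all $y\in D$. By pseudomonotonicity, $\langle F(y),x_i-y\rangle\le0$. As $\|F(y)\|\le2\|f\|$, it follows that

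$$\langle F(y),y'-y\rangle\le2\tau\|f\|=8\kappa\delta^2,\quad\forall y,y'\in D. \tag{23}$$

With $\sigma$ as in the proof of Lemma 6, define

$$q(y):=-\frac{\eta\delta}{10}\ \sigma\Big(2-\frac{2\|y-x_0\|}{R}\Big)\,W\Big(\frac{y-x-\tau v}{\delta}\Big).$$

Its Lipschitz constant is at most $(\eta/10)(9+6\delta/R)\le\eta$. It vanishes outside $\mathbb B(x_0,R)$, and $\|q\|_\infty\le\eta\rho$. The cutoff factor equals $1$ on $D$.

Let $y\in D$ correspond to $d\in\Delta$, and let $y'\in D$ correspond to $d^*$. By (5), (7), and (23),

$$\langle F(y)+q(y),y'-y\rangle\le8\kappa\delta^2-\frac{\eta\delta^2}{10}\cdot\frac g2<0.$$

This contradicts (21). Hence (3) holds on $\mathbb B(x_0,\rho)$.

(iii) *Compactness of $S$.* If $x_n\rightharpoonup x$ in $S\cap\mathbb B(x_0,\rho)$, then $\langle F(x_n),x_n-x\rangle\le0$, and (3) gives $x_n\to x$. So the closed convex set $S$ is locally compact.

If $S$ were unbounded, it would contain a ray $x_0+\mathbb R_+u$ with $u\ne0$. Then $K+u\subset K$. Pseudomonotonicity gives $\langle F(y),y-x_0-tu\rangle\ge0$ for all $y\in K$ and $t>0$, so $\langle F(y),u\rangle\le0$ on $K$. A small constant $q$ with $\langle q,u\rangle<0$ would then give $S(F+q,K)=\emptyset$, contrary to (a).

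Thus $S$ is bounded, and therefore compact. The interiors of finitely many balls from (ii) cover $S+r\mathbb B$ for some $r>0$. Every sequence in this set has a subsequence in one of these balls, and (b) follows.

(2) We prove (b)⇒(c). The first argument in (iii) shows that $S$ is compact. Decrease $r$ so that $F$ is bounded on $U:=S+r\mathbb B$, and take $\lambda\in(0,\kappa)$. Let $C_n$ and $q_n=p_n+c_n$ be as in (c).

For fixed $n$ and $z_k\rightharpoonup z$ in $U$, inequality (3) gives

$$\langle(F+q_n)(z_k),z_k-z\rangle\ge(\kappa-\lambda)\|z_k-z\|^2-o(1).$$

If the upper limit of the left side is nonpositive, then $z_k\to z$. By continuity, $F+q_n$ is therefore Brezis pseudomonotone on $U$. Lemma 3(ii) provides $x_n\in S(F+q_n,C_n\cap U)$ for large $n$.

Consider a subsequence with $x_n\rightharpoonup x\in K\cap U$. By Lemma 3(i), there are $y_n\in C_n\cap U$ with $y_n\to x$. Testing with $y_n$ gives $\limsup\langle F(x_n),x_n-x\rangle\le0$, so $x_n\to x$ by (3). Approximating an arbitrary point of $K\cap U$ in the same way gives $x\in S(F,K\cap U)$.

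The set $S(F,K\cap U)$ is convex and contains $S$. By (2), its intersection with $\operatorname{int}U$ is $S$. Thus $S$ is both open and closed in it, and the two sets coincide.

It follows that $\operatorname{dist}(x_n,S)\to0$ along the whole sequence. By (2), $x_n\in S(F+q_n,C_n)$ for large $n$. $\square$

**Remark 14.** The coercivity condition of [8, Theorem 6] reads

$$\exists r>0,\ \ \forall x\in K\setminus K_r,\ \ \exists y\in K_r:\quad\langle F(x),y-x\rangle<0. \tag{24}$$

In the setting of Theorem 13, it makes $S$ nonempty and bounded. Indeed, $\mathrm{VIP}(F,K_{r+1})$ has a solution by [23]. This solution lies in $K_r$ by (24), and hence belongs to $S$ by (2). Also $S\subset K_r$. So, under (24), Gårding's inequality near $S$ is exactly what is needed for (a).

We have not used [8, Theorem 6], which requires an additional hypothesis. On $K=\ell_2$, the mapping $F(x)=(2^{-j}\tanh x_j)_j$ is weak-to-norm continuous and satisfies (24). Adding the constant $2^{-j}$ to its $j$th coordinate leaves it without zeros.

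**Example 15.** Stability under each kind of perturbation separately does not imply stability under both. Let $X$ be a Hilbert space, $K=\mathbb B$, and $F\equiv a\neq0$. For small Lipschitz $q$, the contraction $x\mapsto-(a+q(x))/\|a+q(x)\|$ yields a solution of $\mathrm{VIP}(F+q,K)$. Also, $\mathrm{VIP}(F,C)$ is solvable for every nonempty bounded closed convex $C$. However, (3) fails for every $\kappa>0$. By Theorem 13, there are arbitrarily small simultaneous perturbations with no solution at all.

**Example 16.** Let $X=W_0^{1,p}(\mathcal O)$, where $\mathcal O$ is a bounded domain and $1<p<\infty$. Let $F(u)=-\operatorname{div}(|\nabla u|^{p-2}\nabla u)-f$ with $f\in X^*$. Suppose that $K$ does not contain the unique zero of $F$, as in an obstacle problem with an active obstacle. Then Theorem 13 applies on a small uniform neighborhood of $K$, and $S$ is a single point.

Condition (a) holds if and only if $p\le2$. For $p\le2$, the mapping $F$ is strongly monotone on bounded sets, so (b) holds. For $p>2$, it is $C^1$ and $X$ is not isomorphic to a Hilbert space, so Theorem 10(i) rules out (c). The case $p<2$ also shows that the Hilbert space conclusion of Theorem 10 can fail without differentiability.

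## 4. Conclusions

In the settings of Theorems 10 and 13, Gårding's inequality is necessary for solvability to survive simultaneous perturbations of the mapping and the constraint set. Coercivity, strong regularity, and the geometry of the set cannot replace it. It is also sufficient for regular solutions of differentiable problems, and for quasimonotone problems without zeros whose solution sets are nonempty and bounded.

Two cases are not settled here. The first is Theorem 10(i) for uniform perturbations when $F(x_0)\neq0$, $K$ is not locally compact, and $F$ is not asymptotically monotone. For such data we have proved only the Mosco version, with $K$ separable. The second is the extension of Theorem 13 to set-valued mappings.
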